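# On the Limits of DoS Resiliency of Networked Control Systems: Exact Trade-off Exponents Between Jamming and Unknown Delays for Generic Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to exponential order, how much unknown sensor delay the best controller can tolerate when a Denial-of-Service (DoS) attack drops up to $\Delta$ successive packets. The plant is linear, unstable and stabilizable, and has $p$ outputs. Its nondecaying modes are simple, have growth rates $\sigma_1\ge\sigma_2\ge\cdots$, and have output directions in general position. For almost every sampling period $T_s$, the largest tolerable delay is $\exp(-(E+o(1))(\Delta+1)T_s)$ as $\Delta\to\infty$, in each of two settings. If the outputs share one delay and the controller is linear, then $E=\max\{\sigma_1,\frac1p\sum_r\sigma_r\}$. If each output has its own delay and sees the fastest mode, then $E=\sigma_1+\sigma_{p+1}+\sigma_{2p+1}+\cdots$, for linear and for arbitrary causal controllers alike. The exponents are unchanged when dropouts are limited only on average, with a fixed burst allowance. They are attained by a least-squares controller that ensures exponential input-to-state stability and a finite $\mathcal L_2$-gain.

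## I. INTRODUCTION

In a Networked Control System (NCS), measurements reach the controller through a medium that can delay or lose them. A Denial-of-Service (DoS) attacker causes such losses deliberately. The two imperfections compete: the longer an unstable plant runs without data, the more it amplifies the error caused by a mistimed measurement.

De Persis and Tesi [1] bound the frequency and duration of the attacks that a feedback loop can withstand. Feng and Tesi [2] enlarge these bounds with predictors, and Cetinkaya et al. [3] constrain the average number of lost packets. Heemels et al. [4] derive trade-off curves between transmission intervals and delays. Merco, Ferrante and Pisu [5], whose letter is our starting point, use linear matrix inequalities to estimate the trade-off between the maximum allowable number of successive dropouts (MANSD) and the maximum allowable delay (MAD). The curves in [4], [5] come from sufficient conditions for a given controller. They do not tell how much of the trade-off a better design could remove.

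Limits that hold for a whole class of controllers are known in special cases. Middleton and Miller [6] bound the constant delay that linear time-invariant controllers can tolerate. Wakaiki et al. [7] find the largest constant clock offset for such controllers and first-order plants. The closest work is by Okano et al. [8], who consider time-varying offsets and full state measurements. They obtain a tight bound over all causal controllers for first-order plants, and they show that the offset can be canceled when the plant has two distinct real poles. To our knowledge, matching upper and lower bounds are not available for output feedback of plants of arbitrary order.

In this paper, we find the exact exponential rate of the optimal trade-off curve for generic plants of any order, with any number $p$ of outputs, and for almost every sampling period. Let $H$ be the sum of the growth rates $\sigma_r$. This is the entropy that appears in the data-rate theorem [9] and in the limits for multiplicative channel errors [10], [11]. The contribution has three parts.

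1. When the outputs share one delay, the optimal exponent over linear controllers is $\max\{\sigma_1,H/p\}$.
2. When the delays are separate, the optimal exponent is $\sigma_1+\sigma_{p+1}+\cdots$, and nonlinear controllers cannot improve it.
3. One finite-memory linear algorithm attains both exponents. It also handles attacks that are limited only on average, a less conservative DoS model of the kind left for future work in [5].

Section II states the problem. Section III gives the main results and constructs the attacks, and Section IV constructs the controller. Section V presents an example, and Section VI concludes.

***Notation:*** $|\cdot|$ is the Euclidean norm or its induced norm. The letter $c$ denotes positive constants that may change from line to line and do not depend on $\Delta$, whereas $c_\Delta$ may depend on $\Delta$. The vector $\mathbf 1$ has all entries equal to one, and $\mathbf 1_p$ has $p$ ones followed by zeros. The map $\operatorname{sort}$ arranges the entries of a vector in nonincreasing order, and $(\cdot)_+$ is the entrywise positive part. The volume of a symmetric convex set is taken in its linear span.

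## II. PROBLEM STATEMENT

### A. Description

Consider the plant

$$\dot x=Ax+Bu+W\omega,\qquad y=Cx\in\mathbb R^p, \tag{1}$$

where $\omega$ is a disturbance and $C_1,\dots,C_p$ are the rows of $C$. A packet is due at each time $kT_s$, $k\ge1$. The attacker lets through the packets $k_1<k_2<\cdots$. Put $k_0=0$, $t_l=k_lT_s$ and

$$L:=(\Delta+1)T_s .$$

Given $\Delta\in\mathbb N$ and $\kappa\ge0$, an attack is *admissible* if

$$k_{l+j}-k_l\le(\Delta+1)(j+\kappa)\qquad\text{for all } l\ge0,\ j\ge1. \tag{2}$$

For $\kappa=0$ this is the MANSD model of [5]. For $\kappa>0$, the number $\Delta$ bounds only the average number of dropouts per delivered packet, in the spirit of [1], [3].

At time $t_l$ the controller receives the reading $\hat y_l\in\mathbb R^p$ with entries

$$\hat y_{l,i}=C_i\,x(t_l-d_{l,i}),\qquad 0\le d_{l,i}\le T_{mad}\le T_s. \tag{3}$$

The delays are unknown and may vary arbitrarily. They are *shared* if $d_{l,1}=\dots=d_{l,p}$ for each $l$, as when one node samples all outputs. They are *separate* if no such constraint is imposed.

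A *causal controller* determines an integrable input on $[kT_s,(k+1)T_s)$ from the delivery times and readings up to time $kT_s$. It is *linear* if, for each fixed attack, $u$ depends linearly on the readings. Dynamic controllers behind a zero-order hold, predictors and Kalman filters, started at rest, are all linear in this sense.

*Remark 1.* In [5], samples are taken on the grid and arrive late. A controller with a synchronized clock could then measure the delay and compensate for it. In (3), the delay is an age of the data that the controller cannot measure, as in [8]. Our impossibility results concern this kind of delay.

### B. Problem Statement

**Definition 1.** A controller is *resilient* if there is $c_\Delta>0$ such that, for all admissible attacks and delays, all $x(0)$ and all $\omega$,

$$|x(t)|\le c_\Delta e^{-t/c_\Delta}|x(0)|+c_\Delta\int_0^te^{-(t-s)/c_\Delta}|\omega(s)|\,ds\qquad\forall t\ge0. \tag{4}$$

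Inequality (4) implies exponential input-to-state stability and, by Young's inequality, a finite $\mathcal L_2$-gain.

Let $T^{\rm lin}_{\rm sh}(\Delta)$ be the supremum of the values of $T_{mad}$ for which some linear controller is resilient to shared delays, or zero if there is no such value. Define $T^{\rm lin}_{\rm sep}(\Delta)$ in the same way for separate delays. Define $T^{\rm all}_{\rm sep}(\Delta)$ for separate delays and arbitrary causal controllers.

**Problem 1.** Given the plant, $T_s$ and $\kappa$, find the exponential rates at which these optimal trade-off curves decay as $\Delta\to\infty$.

### C. Modal Description

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$ with nonnegative real part. We take them to be simple, with eigenvectors $b_1,\dots,b_n$. They are ordered by decreasing real part, and ties are ordered by decreasing imaginary part. Put $\sigma_r=\operatorname{Re}\lambda_r$, and let $n_+$ be the number of positive $\sigma_r$. Let $X_u$ and $X_+$ be the real invariant subspaces of the first $n$ and the first $n_+$ modes.

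Put $\zeta_r=\lambda_{r+1}-\lambda_r$. The ordering gives some $\eta>0$ such that

$$\operatorname{Re}\zeta_r\le0,\qquad \operatorname{Re}\zeta_r+\eta\operatorname{Im}\zeta_r<0\qquad(1\le r<n). \tag{5}$$

For a gap of $g$ sampling periods, define

$$q(g):=\big(e^{\zeta_1gT_s},\dots,e^{\zeta_{n-1}gT_s}\big).$$

The entries of $q(g)$ have modulus at most one.

## III. MAIN RESULTS

**Assumption 1.**

- **(A1)** The pair $(A,B)$ is stabilizable, $\lambda_1,\dots,\lambda_n$ are simple, and $\sigma_1>0$.
- **(A2)** Any $\min\{p,n\}$ of the vectors $Cb_1,\dots,Cb_n$ are linearly independent over $\mathbb C$.
- **(A3)** $C_ib_1\ne0$ for $i=1,\dots,p$.

These conditions hold for Lebesgue-almost every unstable plant of given dimensions. For $p=1$, (A2) and (A3) together amount to detectability. Define

$$H:=\sum_{r=1}^n\sigma_r,\qquad E_{\rm sh}:=\max\Big\{\sigma_1,\frac Hp\Big\},\qquad E_{\rm sep}:=\sum_{j\ge0:\ jp<n}\sigma_{jp+1}.$$

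**Theorem 1 (Shared delays).** *Let (A1) and (A2) hold. For almost every $T_s>0$ and every $\kappa\ge0$,*

$$\lim_{\Delta\to\infty}\frac{-\log T^{\rm lin}_{\rm sh}(\Delta)}{(\Delta+1)T_s}=E_{\rm sh}.$$

*If $\lambda_1,\dots,\lambda_n$ are real and $\kappa=0$, this holds for every $T_s>0$.*

**Theorem 2 (Separate delays).** *Let (A1)–(A3) hold. For almost every $T_s>0$ and every $\kappa\ge0$,*

$$\lim_{\Delta\to\infty}\frac{-\log T^{\rm all}_{\rm sep}(\Delta)}{(\Delta+1)T_s}=\lim_{\Delta\to\infty}\frac{-\log T^{\rm lin}_{\rm sep}(\Delta)}{(\Delta+1)T_s}=E_{\rm sep}.$$

*If $\lambda_1,\dots,\lambda_n$ are real and $\kappa=0$, this holds for every $T_s>0$.*

*Proof of Theorems 1 and 2.* Propositions 1 and 2 below bound $T^{\rm lin}_{\rm sh}$ and $T^{\rm all}_{\rm sep}$ from above. They use attacks with $\kappa=0$, which are admissible for every $\kappa$. Proposition 3 gives the matching lower bounds on $T^{\rm lin}_{\rm sh}$ and $T^{\rm lin}_{\rm sep}$. Finally, $T^{\rm lin}_{\rm sep}\le T^{\rm all}_{\rm sep}$. ∎

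*Remark 2.* Equivalently, as $T_{mad}\to0$, the largest tolerable $\Delta$ is asymptotic to $\log(1/T_{mad})/(ET_s)$, where $E$ is the relevant exponent. For $p=1$, both exponents equal $H$, and the law holds over all causal controllers. For $p\ge2$, Theorem 1 makes no claim about nonlinear controllers, which may be able to identify a shared delay [8].

*Remark 3.* Regard the $\sigma_r$ as the lengths of jobs to be run on $p$ machines. Then $E_{\rm sh}$ is the length of an optimal preemptive schedule [12]. The number $E_{\rm sep}$ is the length of the schedule that deals the jobs to the machines in turn, longest first.

### A. Choice of the Sampling Period

An attacker can select delivery times that make a sampled observability matrix nearly singular. The related effect of periodicity under random losses is studied in [13]. The next lemma shows that, for almost every $T_s$, the resulting loss is only polynomial.

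We use Tijdeman's bound [14]: a nonzero sum of $m$ exponentials $\alpha_je^{\xi_jz}$ with $|\xi_j|\le\Omega$ has at most $3(m-1)+4R\Omega$ zeros in any disc of radius $R$.

**Lemma 1.** *Let $Q$ be a polynomial in $M(n-1)$ variables with $Q(0)\neq0$. For almost every $T_s>0$ there is $N$ such that*

$$|Q(q(g_1),\dots,q(g_M))|\ge K^{-N}$$

*for all integers $K\ge2$ and $g_1,\dots,g_M\in\{1,\dots,K\}$. If the $\lambda_r$ are real, then for every $T_s$ there is $g_*$ such that the left side is at least $|Q(0)|/2$ whenever all $g_l\ge g_*$.*

*Proof.* In the real case $q(g)\to0$ as $g\to\infty$, which proves the last claim.

For the first claim, fix $T_1>0$, $K$ and the $g_l$. As a function of $T=T_s$, the value of $Q$ is

$$f(T)=Q(0)+\sum_{j=1}^m\alpha_je^{\xi_jT},$$

where $m$ is the number of nonconstant monomials of $Q$. We may assume $m\ge1$. Each $\xi_j$ is a nontrivial combination of the $\zeta_r$ with nonnegative integer coefficients. By (5), $\operatorname{Re}\xi_j\le0$ and $c^{-1}\le|\xi_j|\le cK$.

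Suppose that $|f|\le\varepsilon$ on an interval of length $m\delta$, where $\delta\max_j|\xi_j|\le1$. Let $S$ be the shift by $\delta$. The operator $\prod_j(S-e^{\xi_j\delta})$ annihilates the nonconstant terms of $f$, so

$$|Q(0)|\prod_j|1-e^{\xi_j\delta}|\le2^m\varepsilon .$$

Since $|1-e^z|\ge|z|/4$ for $|z|\le1$, we get $\delta\le c\,\varepsilon^{1/m}$.

Take $\varepsilon=K^{-m(M+3)}$ with $K$ large. Then every interval on which $|f|\le\varepsilon$ has length at most $cK^{-M-3}$. On the real line, $|f|^2-\varepsilon^2$ is therefore a nonzero exponential sum. By Tijdeman's bound it has at most $cK$ zeros in $[0,T_1]$. Hence $\{T\in[0,T_1]:|f(T)|\le\varepsilon\}$ has measure at most $cK^{-M-2}$.

Summing over the $K^M$ choices of gaps, and then over $K$, gives a finite total. By the Borel–Cantelli lemma, for almost every $T_s$ the bound holds for all $K\ge K_0(T_s)$. Smaller values of $K$ are covered by applying the bound for $K_0$ and enlarging $N$. ∎

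### B. Construction of the Attack Against Linear Controllers

By John's theorem [15], a symmetric convex body in $\mathbb R^m$ lies between an ellipsoid and its dilate by $\sqrt m$. The following facts hold for ellipsoids, and hence for all such bodies, up to factors that depend only on $m$.

- **(F1)** The volume of the body equals the volume of its section by a subspace times the volume of its projection onto the orthogonal complement.
- **(F2)** The volume of its image under a map of rank $\rho$ and norm at most one is at most the largest volume of a section by a $\rho$-dimensional subspace.

The next proof combines a volume count, as in data-rate arguments [9], with superposition of closed-loop solutions.

**Proposition 1.** *Let (A1) and (A2) hold. The following is true for all but countably many $T_s$, and for all $T_s$ if the $\lambda_r$ are real. There is $c_*$ such that, for large $\Delta$, $\kappa=0$ and shared delays with $T_{mad}\ge c_*e^{-E_{\rm sh}L}$, no linear controller keeps the solutions with $\omega=0$ and $|x(0)|\le1$ uniformly bounded.*

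*Proof.* If $H/p>\sigma_1$, let $V=X_+$. Otherwise let $V$ be the span of $\operatorname{Re}b_1$ and $\operatorname{Im}b_1$. By (A2), $\rho:=\dim CV=\min\{p,\dim V\}$. In both cases $H_V:=\operatorname{tr}(A|_V)\ge\rho E_{\rm sh}$.

*Step 1: a good delivery time.* We claim that there are $k_*$ and $c_0>0$ with the following property. For every $\rho$-dimensional subspace $U\subset V$, there is $k\in\{0,\dots,k_*\}$ such that $CAe^{AkT_s}$ multiplies volumes in $U$ by at least $c_0$.

If $\rho=\dim V$, then $CA$ is injective on $V$ and $k=0$ works. Otherwise $\rho=p$. Write a basis of $U$ in modal coordinates as a matrix, also denoted by $U$. The Cauchy–Binet formula gives

$$\det(CAe^{At}U)=\sum_{|S|=p}\det(CA)_S\,\det U_S\;e^{\lambda(S)t},\qquad\lambda(S):=\sum_{r\in S}\lambda_r,$$

where $S$ ranges over sets of modes of $V$.

By (5), the weights $\operatorname{Re}\lambda_r+\eta\operatorname{Im}\lambda_r$ are distinct. Among the sets $S$ with $\det U_S\ne0$, exactly one therefore has maximal weight, namely the one selected greedily. Its term is nonzero by (A2) and cannot cancel.

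Exclude the countably many $T_s$ for which two distinct values of $\lambda(S)$ give the same $e^{\lambda(S)T_s}$. There are no such $T_s$ in the real case. By the Vandermonde determinant, the sum cannot vanish at all of $t=0,T_s,\dots,k_*T_s$, where $k_*=\binom np$. Compactness of the set of subspaces $U$ proves the claim.

*Step 2: a sequence of convex bodies.* Let $h=c_*e^{-E_{\rm sh}L}$, with $c_*$ to be fixed below. On $V$, put $\Gamma=I-e^{-Ah}=hA+O(h^2)$. Let $\mathcal B_0$ be the unit ball of $V$. For large $\Delta$ we have $\Gamma\mathcal B_0\subset\mathcal B_0$.

Given $t_{l-1}$ and $\mathcal B_{l-1}$, put $\tilde t=t_{l-1}+L-k_*T_s$. Let $U$ give the largest $\rho$-dimensional section of $e^{A\tilde t}\mathcal B_{l-1}$. Take $k$ from Step 1 and set $t_l=\tilde t+kT_s$. These delivery times are admissible with $\kappa=0$. With $\Phi_l=Ce^{At_l}|_V$, Step 1 and (F2) give

$$\operatorname{vol}(\Phi_l\Gamma\mathcal B_{l-1})\ge c\,h^\rho\operatorname{vol}(\Phi_l\mathcal B_{l-1}). \tag{6}$$

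Define the symmetric convex body

$$\mathcal B_l:=\tfrac13\{v\in\mathcal B_{l-1}:\ \Phi_lv\in\Phi_l\Gamma\mathcal B_{l-1}\}.$$

If $\Gamma\mathcal B_{l-1}\subset\mathcal B_{l-1}$, then $\Gamma\mathcal B_{l-1}\subset3\mathcal B_l\subset\mathcal B_{l-1}$, and hence $\Gamma\mathcal B_l\subset\mathcal B_l$. By induction, these inclusions hold for all $l$.

Thus $3\mathcal B_l$ and $\mathcal B_{l-1}$ have the same section by $\ker\Phi_l$, and $\Phi_l(3\mathcal B_l)=\Phi_l\Gamma\mathcal B_{l-1}$. By (F1) and (6), $\operatorname{vol}\mathcal B_l\ge c\,h^\rho\operatorname{vol}\mathcal B_{l-1}$. It follows that

$$\operatorname{vol}(e^{At_l}\mathcal B_l)\ge\big(c\,h^\rho e^{H_V(L-k_*T_s)}\big)^l\operatorname{vol}\mathcal B_0 .$$

Choose $c_*$ so that the bracket is at least $2$. Then the sets $e^{At_l}\mathcal B_l$ are not uniformly bounded.

*Step 3: superposition.* Fix a linear controller. A *run* is a closed-loop solution under the attack of Step 2, with $\omega=0$, $|x(0)|\le1$ and shared delays in $\{0,h\}$. We claim that, for each $v\in\mathcal B_l$, there are finitely many runs $x^j$ and real weights $\alpha_j$ such that

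$$\sum_j|\alpha_j|\le1,\qquad\sum_j\alpha_jx^j(0)=v,\qquad\sum_j\alpha_j\hat y^j_k=0\quad(1\le k\le l). \tag{7}$$

By linearity, (7) implies that the weighted sum of the inputs vanishes before $t_{l+1}$. Hence

$$\sum_j\alpha_jx^j(t)=e^{At}v\qquad(t\le t_{l+1}). \tag{8}$$

The claim is clear for $l=0$. Let $v\in\mathcal B_l$. Then $3v\in\mathcal B_{l-1}$, and $3\Phi_lv=\Phi_l\Gamma w$ for some $w\in\mathcal B_{l-1}$. Changing the $l$-th delay of a run does not change its earlier readings. Using the induction hypothesis, take the union of three families:

- the family for $3v$, with $l$-th delay $0$ and weights multiplied by $1/3$;
- the family for $w$, with $l$-th delay $0$ and weights multiplied by $-1/3$;
- the family for $w$, with $l$-th delay $h$ and weights multiplied by $1/3$.

The weighted initial states sum to $v$, and the earlier readings sum to zero. By (8) for $l-1$, the $l$-th readings sum to $\Phi_l(v-\Gamma w/3)=0$. This proves (7).

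By (8), any uniform bound on the runs would also bound all the sets $e^{At_l}\mathcal B_l$. This contradicts Step 2. ∎

### C. Construction of the Attack Against Causal Controllers

**Proposition 2.** *Let (A1)–(A3) hold. The following is true for almost every $T_s$, and for every $T_s$ if the $\lambda_r$ are real. Let $0<\varepsilon<E_{\rm sep}$, let $\Delta$ be large, and let $T_{mad}\ge h:=e^{-(E_{\rm sep}-\varepsilon)L}$. Under the attack $t_l=lL$, every causal controller has an unbounded solution with $\omega=0$, suitable separate delays and an arbitrarily small initial state.*

*Proof. Step 1: a direction hidden from recent packets.* Put $F=e^{AL}$, $J=\lceil n_+/p\rceil$ and $m=(J-1)p+1$. We construct $v\in X_+$ such that, for some $N$ independent of $\Delta$,

$$|v|\le c,\qquad CF^{-j}v=0\ \ (1\le j<J),\qquad|F^{-J}v|\le ce^{-E_{\rm sep}L},\qquad\min_i|C_iAv|\ge\Delta^{-N}. \tag{9}$$

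On the span of $b_1,\dots,b_m$, the rows $C_iF^{-j}$ with $1\le j<J$ form an $(m-1)\times m$ matrix. Its vector $\tilde v$ of signed maximal minors lies in its kernel. If $J=1$, take $\tilde v=b_1$.

By Laplace expansion, $\tilde v_r$ is a sum of terms $\exp(-L\sum_s\lambda_s\tau_s)$, each multiplied by a signed product of $p\times p$ minors of $[Cb_1\cdots Cb_m]$. Here $\tau$ ranges over the sequences that have $\tau_r=0$ and take each value $1,\dots,J-1$ exactly $p$ times.

For any integer sequence $\tau$ with increasing rearrangement $\tau^\uparrow$, summation by parts gives

$$e^{-L\sum_s\lambda_s\tau_s}=e^{-L\sum_s\lambda_s\tau^\uparrow_s}\prod_{s<m}q_s(\Delta+1)^{\,\sum_{i\le s}(\tau_i-\tau_i^\uparrow)}. \tag{10}$$

The powers are nonnegative, and they all vanish only if $\tau=\tau^\uparrow$. In our case $\tau_s^\uparrow=\lceil(s-1)/p\rceil$. Thus $v:=\exp(L\sum_s\lambda_s\tau^\uparrow_s)\,\tilde v$ is a fixed polynomial in $q(\Delta+1)$. By (A2), its value at $q=0$ is a nonzero multiple of $b_1$. The first two properties in (9) follow, and the last follows from (A3) and Lemma 1.

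Multiplication by $F^{-J}$ replaces the value $\tau_r=0$ by $J$. The increasing rearrangement then becomes $\lceil s/p\rceil$. This exceeds $\lceil(s-1)/p\rceil$ by one at $s=1,p+1,\dots,m$ and equals it elsewhere. So (10) gives the third property.

Finally, multiply $v$ by a unimodular constant so that $|\operatorname{Re}C_iAv|\ge c|C_iAv|$ for all $i$, and take the real part. After enlarging $N$, this gives a real vector satisfying (9).

*Step 2: a tail estimate.* Put $\beta=e^{-\sigma_{n_+}L}$, so that $F^{-j}$ has norm at most $c\beta^j$ on $X_+$. For large $\Delta$, (9) gives

$$\vartheta:=\min_i|C_i(I-e^{-Ah})v|\ge h\Delta^{-N}/2 .$$

Let $d\in\{0,h\}$. By (9), $|C_ie^{-Ad}F^{-j}v|$ is at most $ch\beta^j$ for $1\le j<J$, and at most $ce^{-E_{\rm sep}L}\beta^{j-J}$ for $j\ge J$. Hence, for large $\Delta$,

$$\sum_{j\ge1}2^j|C_ie^{-Ad}F^{-j}v|\le ch(\beta+e^{-\varepsilon L})\le\frac{\vartheta}{8p}. \tag{11}$$

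*Step 3: the readings.* Fix a causal controller and $\delta>0$. We choose numbers $\alpha_l\in[-1,1]$ and readings $\hat y_l$ recursively. Put

$$\theta_l=\delta\sum_{j=1}^l\alpha_j2^jF^{-j}v .$$

Whatever the choices, $\theta_l$ converges to some $\theta$ with $|\theta|\le c\delta$.

The readings $\hat y_1,\dots,\hat y_{l-1}$ determine the input before $t_l$. They therefore determine the zero-state response $z$ on $[0,t_l]$. Define

$$\varphi_{l,i}(d,\theta')=C_i\big(z(t_l-d)+e^{A(t_l-d)}\theta'\big).$$

The difference $\varphi_{l,i}(0,\theta_l)-\varphi_{l,i}(h,\theta_l)$ is affine in $\alpha_l$, with slope of modulus at least $\delta2^l\vartheta$. Choose $\alpha_l$ at distance at least $1/(2p)$ from the roots of these $p$ functions. All the differences then have modulus at least $D_l:=\delta2^l\vartheta/(2p)$. Let $\hat y_{l,i}$ be the midpoint of $\varphi_{l,i}(0,\theta_l)$ and $\varphi_{l,i}(h,\theta_l)$.

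By (11), replacing $\theta_l$ by $\theta$ moves each of these two values by at most $D_l/4$. So $\hat y_{l,i}$ lies between $\varphi_{l,i}(0,\theta)$ and $\varphi_{l,i}(h,\theta)$. By continuity, $\hat y_{l,i}=\varphi_{l,i}(d_{l,i},\theta)$ for some $d_{l,i}\in[0,h]$.

By induction on $l$, the closed loop with $x(0)=\theta$ and these delays produces exactly the chosen readings. Its output satisfies $|y_i(t_l)-y_i(t_l-h)|\ge D_l/2\to\infty$. ∎

## IV. LEAST-SQUARES ALGORITHM FOR THE OPTIMAL TRADE-OFF

Throughout this section, (A1) and (A2) hold. We begin with two reductions.

- For shared delays, we assume $n_+>p$. Otherwise $E_{\rm sh}=\sigma_1=E_{\rm sep}$, and the controller for separate delays can be used.
- For separate delays, we assume $n\ge p$. Otherwise we keep only $n$ outputs that are independent on $X_u$, which does not change $E_{\rm sep}$.

Fix $a>E_{\rm sh}$ for shared delays, or $a>E_{\rm sep}$ for separate delays. Put $h=e^{-aL}$.

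By stabilizability, $X_u$ lies in the reachable subspace. For each $\hat x\in X_u$, there is thus a bounded input on $[0,T_s/2]$, linear in $\hat x$, that steers $0$ to $-e^{AT_s/2}\hat x$. We call it the *pulse for $\hat x$*. Once the pulse is over, its effect is the same as if $\hat x$ had been subtracted from the state when it began.

The controller works in blocks of $M$ delivered packets, with $M$ fixed below. It propagates inner-product norms on $X_u$, as in ellipsoidal estimation [16]. The key choice is the norm (12), which adapts the weight of a reading to the errors that a delay can cause.

> **Algorithm 1: Resilient controller**
>
> Start each block with $\|x\|_0=|x|$. For $l=1,\dots,M$:
>
> 1. Wait for the next reading $\hat y_l$. Let $g_l$ be the number of periods since the previous one, or since time zero.
> 2. Set $\|x\|_l^-=\|e^{-Ag_lT_s}x\|_{l-1}$ and $r_l=\max\{|x|:\|x\|_l^-\le1\}$.
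> 3. Define a norm on $\mathbb R^p$ by
> $$|y|_l=\begin{cases}\min\{\|w\|_l^-:\ w\in X_u,\ hCAw=y\}&\text{for shared delays},\\ |y|/(hr_l)&\text{for separate delays}.\end{cases}\tag{12}$$
> 4. Let $\hat x_l$ minimize $(\|x\|_l^-)^2+|\hat y_l-Cx|_l^2$ over $X_u$. Apply the pulse for $\hat x_l$, and then $u=0$.
> 5. Set $\|x\|_l^2=(\|x\|^-_l)^2+|Cx|_l^2$.

The first line of (12) defines a norm because $CA$ maps $X_u$ onto $\mathbb R^p$ when $n_+>p$. All the norms depend only on the gaps, so the controller is linear.

We first study a recursion for the logarithmic widths of the uncertainty set. The proof is a quadratic drift argument of the kind used for longest-queue scheduling [17].

**Lemma 2.** *Let $\nu\in\mathbb R^m$ be nonnegative and nonincreasing, let $m\ge p$, and let $a>\max\{\nu_1,\sum_r\nu_r/p\}$. There is $M$, depending only on $\nu,p,a,\kappa$, with the following property. Suppose that any $j$ consecutive numbers among $\gamma_1,\dots,\gamma_M\ge0$ sum to at most $j+\kappa$. Then the recursion*

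$$\ell^0=0,\qquad\ell^l=\operatorname{sort}(\ell^{l-1}+\gamma_l\nu-a\mathbf 1_p) \tag{13}$$

*gives $\ell_1^M\le-1$.*

*Proof.* Choose $j$ large and $\varepsilon>0$ small, so that all partial sums of

$$u=(1+\kappa/j)\nu+\varepsilon\mathbf 1-a\mathbf 1_p$$

are at most $-c_1<0$. Summation by parts gives $\langle z,u\rangle\le-c_1z_1$ for every nonnegative nonincreasing vector $z$.

Put $z^l=(\ell^l+l\varepsilon\mathbf 1)_+$ and $u_l=\gamma_l\nu+\varepsilon\mathbf 1-a\mathbf 1_p$. The $u_l$ are uniformly bounded, and

$$|z^l|^2\le|z^{l-1}|^2+2\langle z^{l-1},u_l\rangle+|u_l|^2 .$$

Sorting is nonexpansive in the maximum norm, so $|z^l-z^{l-1}|\le c$. Moreover, any $j$ consecutive vectors $u_l$ sum to at most $ju$, entrywise. Therefore

$$|z^{l+j}|^2\le|z^l|^2-2jc_1z^l_1+c .$$

It follows that $z^l$ is bounded, uniformly in $l$ and in the $\gamma_l$. Thus $\ell_1^l\le c-l\varepsilon$. ∎

Put $\gamma_l=g_l/(\Delta+1)$. By (2), these numbers satisfy the hypothesis of Lemma 2. With $\sigma=(\sigma_1,\dots,\sigma_n)$, define *levels* $\ell^l\in\mathbb R^n$ by $\ell^0=0$ and

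$$\mu=\ell^{l-1}+\gamma_l\sigma,\qquad
\mu'_r=\begin{cases}\mu_r-a& r\le p,\ \text{shared delays},\\ \mu_1-a& r\le p,\ \text{separate delays},\\ \mu_r&r>p,\end{cases}\qquad\ell^l=\operatorname{sort}\mu'. \tag{14}$$

For shared delays, this is (13) with $\nu=\sigma$.

For separate delays, the update removes the first $p$ entries of $\mu$ and inserts $p$ consecutive copies of $\mu_1-a$. The other entries keep their positions modulo $p$, and exactly one copy lands at a position congruent to $1$. So the subvector $(\ell_1,\ell_{p+1},\dots)$ obeys (13) with $p$ replaced by $1$ and $\nu=(\sigma_1,\sigma_{p+1},\dots)$. The entries of this $\nu$ sum to $E_{\rm sep}$.

In both cases, Lemma 2 lets us fix $M$, independently of $\Delta$, such that $\ell_1^M\le-1$.

The next lemma shows that the norms in Algorithm 1 follow these levels. Its conjugation step is borrowed from the convergence proof of the LR algorithm [18].

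**Lemma 3.** *For almost every $T_s$, and every $a$ and $\kappa$ as above, there is $N$ such that*

$$\|x\|_M\ge\Delta^{-N}e^{L}|x|$$

*for all $\Delta\ge2$, all admissible gaps and all $x\in X_u$.*

*Proof.* Complexify the norms and use the basis $b_1,\dots,b_n$. Then $A=\operatorname{diag}(\lambda_r)$, and all $p\times p$ minors of $C$ are nonzero. Write $f\lesssim f'$ if $f\le\Delta^Nf'$ for some $N$ independent of $\Delta$ and of the gaps. Put

$$|x|_{\ell,G}:=|\operatorname{diag}(e^{-L\ell_r})\,Gx| .$$

If $\ell$ is nonincreasing and $U$ is upper triangular, then

$$|x|_{\ell,UG}\le c\,|U|\,|x|_{\ell,G}. \tag{15}$$

Call a matrix *regular* if its entries are rational functions of $z=(q(g_1),\dots,q(g_M))$ whose denominators do not vanish at $z=0$. Here the entries of $z$ are regarded as independent variables. The construction below depends on the levels only through a sequence of $M$ permutations, so it produces finitely many regular matrices.

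Apply Lemma 1 to the product $Q$ of their denominators, with $K=\lceil(\kappa+1)(\Delta+1)\rceil$. Since the entries of $z$ have modulus at most one, all these matrices are well defined and have norm $\lesssim1$. For each delay model, $Q$ depends only on the plant and on $M$. One null set of periods therefore serves for all $a$ and $\kappa$.

We construct regular lower triangular matrices $G_l$ with unit diagonal such that

$$|x|_{\ell^l,G_l}\lesssim\|x\|_l . \tag{16}$$

Take $G_0=I$, and suppose that $G_{l-1}$ has been found.

*Step 1: the gap.* Put $G=e^{Ag_lT_s}G_{l-1}e^{-Ag_lT_s}$. For $r>s$, the conjugation multiplies entry $(r,s)$ by $q_s(g_l)\cdots q_{r-1}(g_l)$. So $G$ and $G^{-1}$ are regular, and $G=I$ at $z=0$. With $\mu$ as in (14), inequality (16) for $l-1$ becomes

$$|x|_{\mu,G}\lesssim\|x\|_l^- . \tag{17}$$

*Step 2: the reading.* Let $C'=CA$ for shared delays and $C'=C$ for separate delays. Write $C'G^{-1}=[Y_1\ \ Y_2]$, with $Y_1$ of size $p\times p$. At $z=0$, the matrix $Y_1$ is invertible by (A2). In the shared case this also uses $\lambda_1,\dots,\lambda_p\ne0$. Thus $R=Y_1^{-1}$ is regular. We claim that

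$$|(Ry)_i|\lesssim e^{L\mu_i'}\,|y|_l\qquad(1\le i\le p). \tag{18}$$

For shared delays, $hCAw=y$ gives $Ry=h[I\ \ RY_2]Gw$. Then (18) follows from (17), because $\mu$ is nonincreasing. For separate delays, (17) gives $r_l\lesssim e^{L\mu_1}$, and (18) follows again.

Let $G'$ consist of the $p$ rows of $RC$, followed by the last $n-p$ rows of $G$. By (17) and (18), $|x|_{\mu',G'}\lesssim\|x\|_l$.

*Step 3: restoring triangular form.* Choose a permutation matrix $P$ that sorts $\mu'$ and preserves the order within its first $p$ entries and within its last $n-p$ entries. We show that every trailing principal minor of $PG'$ is nonzero at $z=0$.

At $z=0$, the last $s$ rows of $PG'$ are the last $j$ rows of $RC$ and the last $s-j$ rows of $I$, for some $j\le p$ with $s-j\le n-p$. Up to sign, the trailing minor of order $s$ is therefore the minor of the last $j$ rows of $RC$ in the columns $n-s+1,\dots,n-s+j$.

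At $z=0$, the first $p$ columns of $RC$ form an invertible diagonal matrix. So this minor is a nonzero multiple of the minor of $C$ in the columns

$$\{1,\dots,p-j\}\cup\{n-s+1,\dots,n-s+j\}.$$

These are $p$ distinct columns, because $n-s\ge p-j$. The minor is thus nonzero by (A2).

Gaussian elimination now gives $PG'=UG_l$, where $U$ is upper triangular and $G_l$ is lower triangular with unit diagonal. The matrices $U$, $U^{-1}$ and $G_l$ are regular. By (15),

$$|x|_{\ell^l,G_l}\lesssim|x|_{\ell^l,PG'}=|x|_{\mu',G'}\lesssim\|x\|_l ,$$

which proves (16).

Finally, $G_M^{-1}$ is regular and $\ell^M_1\le-1$. Hence (16) gives $e^L|x|\lesssim\|x\|_M$. ∎

**Proposition 3.** *Let (A1) and (A2) hold. The following is true for almost every $T_s$ and every $\kappa\ge0$, and for every $T_s$ if the $\lambda_r$ are real and $\kappa=0$. Let $a>E_{\rm sh}$ for shared delays, or $a>E_{\rm sep}$ for separate delays. There is $c_1>0$ such that, for large $\Delta$ and $T_{mad}\le c_1e^{-aL}$, a resilient linear controller exists.*

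*Proof.* Use Algorithm 1. For large $\Delta$ we have $T_{mad}\le T_s/2$, so no sample is taken during a pulse. Let $x^s$ be the stable component of the solution of (1) with $u=0$. Outside the pulses, it is also the stable component of the closed-loop state.

Consider one block, and relabel its starting time and its delivery times as $t_0,t_1,\dots,t_M$. Let $x_l$ be the component of $x(t_l)$ in $X_u$, and put $x_l^+=x_l-\hat x_l$. The vector $x_0^+$ is inherited from the previous block, and equals $x_0$ in the first block. Put

$$D_l=|x^s(t_0)|+\int_{t_0}^{t_l}|\omega(s)|\,ds .$$

Then

$$x_l=e^{Ag_lT_s}x_{l-1}^++w_l,\qquad\hat y_l=Cx_l+e_l+e_l',$$

where $e_{l,i}=C_i(e^{-Ad_{l,i}}-I)x_l$ and $|w_l|+|e_l'|\le c_\Delta D_l$.

*Step 1: the delay error.* We claim that, for small $c_1$,

$$|e_l|_l\le\|x_l\|_l^-. \tag{19}$$

For separate delays, this follows from $|e_l|\le cT_{mad}|x_l|\le cT_{mad}\,r_l\|x_l\|_l^-$.

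For shared delays, we first show that

$$\|hAx\|_l^2\le(l+1)\|x\|_l^2 .$$

This holds for $l=0$ when $\Delta$ is large. Since $A$ commutes with $e^{At}$, the bound for $\|\cdot\|_{l-1}$ also holds for $\|\cdot\|_l^-$. Taking $w=x$ in (12) gives $|ChAx|_l\le\|x\|_l^-$, which completes the induction.

In particular, $hA$ has norm at most $\sqrt M$ with respect to each $\|\cdot\|_l^-$. If $d$ is the shared delay, then $e_l=hCAw$ with

$$w=-\frac dh\sum_{k\ge0}\frac{(-dA)^k}{(k+1)!}\,x_l,\qquad\|w\|_l^-\le c_1e^{c_1\sqrt M}\|x_l\|_l^- .$$

This proves (19).

*Step 2: contraction over a block.* Let $\Psi$ be the quadratic function minimized in line 4 of Algorithm 1. Then $\Psi(x_l)=\Psi(\hat x_l)+\|x_l-\hat x_l\|_l^2$. Together with (19), this gives

$$\|x_l^+\|_l\le\|x_l\|_l^-+|\hat y_l-Cx_l|_l\le2\|x_{l-1}^+\|_{l-1}+c_\Delta D_l .$$

The constant is uniform because, for fixed $\Delta$, a block has finitely many possible gap sequences. By Lemma 3, for large $\Delta$,

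$$|x_M^+|\le2^M\Delta^Ne^{-L}|x_0^+|+c_\Delta D_M\le\tfrac12|x_0^+|+c_\Delta D_M . \tag{20}$$

The same estimates bound every $x_l$ and $\hat x_l$. Hence, for $t_0+T_s/2\le t\le t_M+T_s/2$, and from $t=0$ in the first block,

$$|x(t)|\le c_\Delta\Big(|x_0^+|+|x^s(t_0)|+\int_{t_0}^t|\omega(s)|\,ds\Big).$$

Each block lasts between $MT_s$ and $(M+\kappa)L$, and $x^s$ satisfies a bound of the form (4). Iterating (20) over the blocks therefore gives (4).

*Step 3: real eigenvalues and $\kappa=0$.* Let $T_s$ be arbitrary. Take $g_*$ from Lemma 1 for the polynomial $Q$ in the proof of Lemma 3. It does not depend on $\Delta$. Let the controller ignore any packet that arrives fewer than $g_*$ periods after the last one used, or after time zero.

The remaining gaps lie in $[g_*,\Delta+g_*]$, and $|Q|\ge|Q(0)|/2$ for such gaps. The preceding proofs then apply with $\Delta$ replaced by $\Delta+g_*-1$, which changes only $c_1$. ∎

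## V. NUMERICAL EXAMPLE

Let $A=\operatorname{diag}(4,3,2)$, $B=I$, $T_s=0.1$ and $\kappa=0$. The available sensors are $C_1=[1\ 1\ 1]$, $C_2=[1\ 2\ 3]$ and $C_3=[1\ 4\ 9]$. Assumption 1 holds when the first one, two or three sensors are used. The eigenvalues are real, so both theorems apply to this $T_s$.

The last column of the table is $\log(10)/(ET_s)$. It is the asymptotic average number of dropouts gained per tenfold reduction of $T_{mad}$.

| Sensors | Delays | Controllers | Exponent $E$ | Dropouts per decade |
|---|---|---|---|---|
| $C_1$ | single | causal | 9 | 2.56 |
| $C_1,C_2$ | separate | causal | 6 | 3.84 |
| $C_1,C_2$ | shared | linear | 4.5 | 5.12 |
| $C_1,C_2,C_3$ | separate | causal | 4 | 5.76 |

With two sensors and large $\Delta$, a linear controller whose sensors sample simultaneously tolerates an exponentially larger delay than any causal controller facing separate delays.

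Recursion (14) with $\gamma_l=1$ shows the mechanism. For a shared delay and $a=4.5$, the levels $(2,1.5,0)$ grow to $(6,4.5,2)$. The reading lowers each of the two largest by $a$, which restores $(2,1.5,0)$. For separate delays, both errors scale with the largest level. The corresponding cycle $(2,0,0)\to(6,3,2)\to(2,0,0)$ needs $a=6$.

The genericity conditions cannot simply be omitted. With the sensors $[1\ 0\ 0]$ and $[0\ 1\ 1]$, both (A2) and (A3) fail. The loop splits into two single-output loops with exponents $4$ and $5$. Separate delays of size $e^{-(5+o(1))L}$ are then tolerable, although $E_{\rm sep}=6$.

Some sampling periods must also be excluded. Take a single-output plant with eigenvalues $1\pm\sqrt{-1}$, and let $T_s/\pi$ be rational. For large $\Delta$, the attacker can deliver packets only at zeros of a growing free response. No controller is then resilient, even without delay.

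## VI. CONCLUSION

For generic unstable linear plants and almost every sampling period, we determined the exponential rate of the optimal trade-off between packet dropouts and unknown sensor delays. The rate is $\max\{\sigma_1,H/p\}$ for linear controllers under a shared delay. It is $\sigma_1+\sigma_{p+1}+\cdots$ for all causal controllers under separate delays. One least-squares algorithm attains both rates.

The results are asymptotic in $\Delta$. They do not give the trade-off curve for small $\Delta$ or for a prescribed $\mathcal L_2$-gain. Repeated unstable eigenvalues and outputs that violate (A2) also remain open. For such outputs, a natural conjecture is that the shared-delay exponent for linear controllers is the maximum of $\operatorname{tr}(A|_V)/\dim CV$ over the nonzero invariant subspaces $V\subset X_+$.
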